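# GAUSSIAN SAMPLING THRESHOLDS OF NONCONVEX GRADIENT PENALTIES FOR PIECEWISE CONSTANT IMAGES WITH CURVED EDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonconvex penalty functions are usually viewed as approximations of $\ell^0$, whose performance is taken to be the limit of what a penalty can do. We show that this view fails for image gradients. We fix a piecewise constant image whose edges are smooth, cross transversally, and have finitely many horizontal or vertical tangents. We sample it on an $N\times N$ grid, take Gaussian measurements, and globally minimize a componentwise penalty of the gradient. As $N\to\infty$, both $\ell^0$ and $\ell^1$ need at least a constant times $N$ measurements. A fixed concave penalty that behaves like $|t|^p$ at zero, is not linear near zero, and grows at least like a power has a sharp phase transition at $2pHN/\log N$, where $H$ is an explicit entropy of the edges. This is a vanishing fraction of the number of nonzero gradient entries. We then give a shrinkage mapping, depending on $N$, whose induced penalty needs only $O(N^{2/3}\log^{4/3}N)$ noiseless measurements. If two edges cross with slopes of opposite signs, no nondecreasing componentwise penalty can improve the exponent $2/3$.

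***Index Terms***— Compressive sensing, shrinkage, nonconvex optimization, total variation, phase transition

## 1. INTRODUCTION

A standard way to reconstruct a piecewise constant image $x_0$ from $m$ linear measurements is to solve

$$\min_x\; G(\nabla x)\quad\text{subject to}\quad Ax=Ax_0,\qquad G(w)=\sum_i g(w_i). \tag{1}$$

Here $\nabla$ is the forward-difference gradient with periodic boundary conditions. The choice $g(t)=|t|$ gives anisotropic total variation.

Chartrand [1] proposed designing $g$ through its proximal mapping. One picks a shrinkage function $s$ with threshold $\lambda$, and $g$ is determined by $g(0)=0$ and

$$\lambda\, g'(s(t))=t-s(t),\qquad t>\lambda. \tag{2}$$

With a smooth version of hard thresholding, he reconstructed the Shepp-Logan phantom from 6 radial lines of Fourier data, where total variation needs 18. Five lines give fewer samples than the gradient has nonzero pixels, so that $\ell^0$ minimization must fail. On this basis 6 lines were judged to be the fewest possible [1, 2].

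This raises two questions. How many measurements does a given penalty need? And how few does the best penalty need? We study both for Gaussian measurements of the images defined in Sec. 2, whose gradients have on the order of $N$ nonzero entries. The results are as follows.

| Penalty in (1) | Number of measurements |
|---|---|
| fixed and convex, or fixed and bounded | at least $cN$ |
| $\ell^p$, $0<p<1$ | sharp threshold at $2pHN/\log N$ |
| induced by a fixed power shrinkage of [1], with exponent in $(0,1)$ | sharp threshold at $2HN/\log N$ |
| $\ell^0+\ell^1$, or induced by the shrinkage of Sec. 3 | at most $CN^{2/3}\log^{4/3}N$ |
| any nondecreasing $g$, if two edges cross with slopes of opposite signs | at least $cN^{2/3}$ |

In particular, the failure of $\ell^0$ does not imply the failure of other penalties. Sec. 2 treats fixed penalties, and Sec. 3 optimizes over all of them.

### 1.1. Relation to Prior Work

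For uniform recovery of sparse vectors, $\ell^0$ is the best of the concave penalties [3]. Recovery guarantees for $\ell^p$ and for shrinkage-induced penalties are given in [4] and [2]. The sufficient condition of [4] also has a term proportional to $p$.

For images with $K$ nonzero gradient entries, there are guarantees for total variation [5, 6], for an $\ell^0$ method [7], and for $\ell^p$ and related penalties [8]. All of these use at least a constant times $K$ measurements. The Gaussian width bounds of [9] imply that total variation can go below $K$ for images made of axis-parallel rectangles, but they do not apply to curved edges. We know of no earlier sharp threshold for a nonconvex gradient penalty, nor of an optimal exponent over all such penalties.

A search over all images with few regions needs only a bounded number of generic measurements [10], and is exponentially unstable in the worst case [11]. That decoder is not of the form (1), and our lower bounds concern (1) only.

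Several of our tools are borrowed. The passage from gradients to Haar coefficients comes from [12, 5]. The entropy of lattice paths is familiar from the theory of partitions [13]. Rounding at an extreme point is standard in discrepancy theory [14]. Our second moment calculation follows those for number partitioning and vector balancing [15, 16], with an added recentering step because our problem has no sign symmetry.

## 2. THE THRESHOLD OF A FIXED PENALTY FUNCTION

A *phantom* is a finite, nonempty sum $\varphi=\sum_j\alpha_j\mathbf 1_{\Omega_j}$ with $\alpha_j\neq0$, where each $\Omega_j\subset(0,1)^2$ is the closed region bounded by a regular $C^1$ Jordan curve. We require that each curve have a horizontal or vertical tangent at only finitely many points. We also require that the curves meet only transversally, and at most two at a point. Sums of ellipses in general position are examples.

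Let $\Gamma$ be the union of the curves, and let $\Delta$ be the smallest gap between values of $\varphi$. The image $x_0$ consists of the samples $\varphi(i/N,j/N)$, $0\le i,j<N$, with $N$ a power of 2. We write $K=\|\nabla x_0\|_0$, so that $K\asymp N$. With $(n_1,n_2)$ the unit normal of $\Gamma$, the *edge entropy* is

$$H=\int_\Gamma\psi(|n_1|,|n_2|)\,d\ell,\qquad \psi(a,b)=(a+b)\log(a+b)-a\log a-b\log b. \tag{3}$$

A *penalty* is an even function $g$ that is nondecreasing on $[0,\infty)$ and vanishes only at 0. We say that $g$ is *admissible with exponent* $p\in(0,1]$ if:

- it is concave on $[0,\infty)$ and not linear on $[0,\Delta]$;
- $g(t)\asymp t^p$ for $0<t\le1$;
- $g(t)\ge ct^q$ for $t\ge1$, for some $c,q>0$.

Except in Cor. 4, $A$ is an $m\times N^2$ matrix of independent standard normal entries. We say that $g$ *recovers* $x_0$ if $x_0$ is the unique minimizer of (1), and that $g$ *fails* if $x_0$ is not a minimizer. The abbreviation "w.h.p." means with probability tending to 1 as $N\to\infty$, with $\varphi$ fixed. The norm $\|\cdot\|$ is Euclidean.

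**Theorem 1.** *Fix a phantom, an admissible $g$ with exponent $p$, and $\varepsilon\in(0,1)$. Let*

$$m_*=\frac{2pHN}{\log N}. \tag{4}$$

*(a) If $m\ge(1+\varepsilon)m_*$, then w.h.p. $g$ recovers $x_0$. Moreover, w.h.p. every $x$ with $G(\nabla x)\le G(\nabla x_0)$ satisfies*

$$\|x-x_0\|\le N^{(1-p)/(2p)}\,\|A(x-x_0)\|. \tag{5}$$

*(b) If $m\le(1-\varepsilon)m_*$, then w.h.p. $g$ fails.*

Since $\|Ax_0\|\approx\sqrt m\,\|x_0\|$, inequality (5) says that relative noise in the data is amplified by at most a fixed power of $N$. The two familiar extremes behave differently.

**Proposition 2.** *Fix a phantom and a penalty $g$ that is convex or bounded. There is $c>0$ such that if $m\le cN$, then w.h.p. $g$ fails.*

All proofs are in the Appendix. The following is an informal explanation of (4). A sampled edge is a staircase, and reordering its steps leaves $G$ unchanged. This gives about $e^{HN}$ images tied with $x_0$, whose data differ by about $\sqrt N$ per measurement. A slight loss of contrast saves about $\sqrt N$ in penalty. This saving pays for corrections of size $N^{-1/(2p)}$ at $N$ pixels. Each staircase can then be corrected to fit the data with probability about $N^{-m/(2p)}$, and this balances $e^{HN}$ at $m=m_*$.

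### 2.1. Examples

The function $|t|^p$, $0<p<1$, is admissible with exponent $p$. Its threshold is proportional to $p$, which quantifies the observation in [1] that slower growth helps. The trend does not extend to $p=0$, where Prop. 2 applies.

Next, suppose $s$ satisfies all the hypotheses of [1, Thm. 1], so that the induced $g$ is concave with $g'(0+)=1$. Suppose also that $t-s(t)<\lambda$ for $t>\lambda$, and that $t-s(t)\ge ct^{q-1}$ for large $t$, for some $q\in(0,1]$. By (2), $g$ is admissible with exponent 1. All such shrinkages therefore have the same threshold $2HN/\log N$. They include the power shrinkages $s(t)=\max\{t-\lambda^{2-q}t^{q-1},0\}$ with $0<q<1$.

For $q<0$, and for the smooth hard thresholding of [1], the induced penalty is bounded. With fixed parameters, these fall under Prop. 2.

For a disk of radius $R$, we have $H=8R\,(\sqrt2\log(1+\sqrt2)-\log2)$ and $K\sim8RN$. Thus $m_*\approx1.11\,pK/\log N$.

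## 3. THE LIMIT OVER ALL PENALTY FUNCTIONS

The results above suggest a penalty that is very steep at zero and also unbounded. For $0<\lambda<1$, define

$$s_\lambda(t)=\begin{cases}0,&t\le\lambda,\\ \min\{2(t-\lambda),\;t-\lambda^2\},&t>\lambda.\end{cases} \tag{6}$$

This is firm thresholding [17], altered so that large inputs still shrink by $\lambda^2$. It satisfies all the hypotheses of [1, Thm. 1]. By (2), its induced penalty has $g_\lambda'(t)=\max\{1-t/(2\lambda),\lambda\}$ for $t>0$. Hence

$$g_\lambda(t)/\lambda=|t|+(1-\lambda)^2\qquad\text{for }|t|\ge2\lambda. \tag{7}$$

As $\lambda\to0$, $g_\lambda/\lambda$ tends to the $\ell^0+\ell^1$ penalty $\mathbf 1_{t\ne0}+|t|$.

**Theorem 3.** *For each phantom there are constants $C_1,c_1>0$ with the following properties.*

*(a) If $m\ge C_1N^{2/3}\log^{4/3}N$, then w.h.p. $x_0$ is recovered by $\ell^0+\ell^1$, and by $g_\lambda$ for every $0<\lambda\le\exp(-N^{1/3})$.*

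*(b) Suppose two of the curves cross with finite, nonzero slopes of opposite signs. If $m\le c_1N^{2/3}$, then w.h.p. there is a single image $x$ with $Ax=Ax_0$ such that $G(\nabla x)<G(\nabla x_0)$ for every penalty $g$.*

Part (b) allows $g$ to depend on $N$, $A$ and $x_0$. Its hypothesis holds, for instance, when a small disk is centered at the lowest point of a larger ellipse, a configuration found in the Shepp-Logan phantom.

Part (a) has a counterpart for Fourier data, provided some frequencies may lie off the grid.

**Corollary 4.** *Fix a phantom and a sufficiently large constant $C$. Let $A$ consist of $\lceil CN^{2/3}\log^8N\rceil$ DFT samples drawn from the inverse-square density of [6, Thm. 3.1], together with $\lceil CN^{2/3}\log N\rceil$ Fourier samples at independent uniform frequencies in $[0,2\pi)^2$. Then w.h.p. $x_0$ is recovered by $\ell^0+\ell^1$, and by $g_\lambda$ for all sufficiently small $\lambda$ (depending on $A$).*

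For large $N$, this is fewer samples than one radial line contains.

## 4. CONCLUSIONS

For Gaussian measurements of a phantom, we located the phase transition of every admissible penalty. It depends only on the entropy of the edges and on the exponent of the penalty at zero. For phantoms with two edges crossing at slopes of opposite signs, the best penalty needs $N^{2/3}$ measurements up to a logarithmic factor, and an explicit shrinkage attains this.

These are asymptotic statements about global minimizers of componentwise penalties. They do not supply an efficient algorithm, and Thm. 3(a) is a noiseless result. They also do not decide whether five radial lines suffice at $N=256$, or give the best exponent for phantoms without such a crossing.

## 5. APPENDIX

Constants $c,C$ may depend on $\varphi$. In the proofs of Thm. 1 and Prop. 2 they may also depend on $g$ and $\varepsilon$. Adding rows to $A$ preserves the recovery statements, and deleting rows preserves the failure statements. We therefore take $m$ at the end of the stated range in each proof. We often use that a concave penalty is subadditive and has $g(t)/t$ nonincreasing.

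### 5.1. Geometry of the phantom

Distances are measured in pixels. A *bond* is a pair of adjacent pixels, and a *jump* of $x$ is a bond $b$ with $(\nabla x)_b\ne0$. We draw a jump as the unit segment separating its two pixels. The *regions* of $x$ are the components into which these segments cut the periodic square.

Call a point of $\Gamma$ *special* if it is a crossing or has a horizontal or vertical tangent. The finitely many special points divide $\Gamma$ into strictly monotone arcs.

By compactness and transversality, there is $C_0$ with the following property. Let $1\le r\le N/C_0$, and take a point of $\Gamma$ at distance at least $C_0r$ from every special point. Then the disk of radius $10r$ about it meets $\Gamma$ in a single arc containing no special point. In this disk $x_0$ takes two values, and is monotone along rows and along columns. The two directions of increase are constant on the disk, and we call them its *heading*.

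The segment joining the two pixel centers of a jump of $x_0$ contains a point of $\Gamma$. The jump is *$r$-regular* if this point is as above. A monotone arc meets each row and column at most once, so only $O(r)$ jumps are not $r$-regular.

A *run* is a maximal cyclic interval on which $x_0$ is constant, in a row or column that contains a jump. The jumps bounding a run of length at most $r$ are not $r$-regular, so there are $O(r)$ such runs. This also holds for $r>N/C_0$, because $K=O(N)$. Summing over dyadic $r$ gives

$$\sum_{\text{runs }I}\frac1{|I|}\le C\log N. \tag{8}$$

### 5.2. The structure of competing images

In this subsection $g$ is concave and not linear on $[0,\Delta]$, the image $x$ satisfies $G(\nabla x)\le G(\nabla x_0)$, and $h=x-x_0$. For each of the finitely many possible jump sizes $J\ge\Delta$ of $x_0$, put $\theta_J=g(J)/(2g(J/2))$. Then $\theta_J<1$.

**Lemma 1.** *There is a set $E$ of $K$ bonds such that*

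$$\sum_{b\notin E}g((\nabla x)_b)\le T:=C\sqrt{\log N}\,\|h\|. \tag{9}$$

*The constant depends on $g$ only through upper bounds for $g(J)/J$ and $(1-\theta_J)^{-1}$.*

*Proof.* Suppose $t_1\ge t_2\ge\dots\ge0$ and $\sum t_i\ge J-d$, with $d\ge0$. We claim that

$$g(t_1)+\theta_J\sum_{i\ge2}g(t_i)\ge g(J)-d\,g(J)/J. \tag{10}$$

If $t_1\ge J$ or $t_2\ge J/2$, the left side is at least $g(J)$. Otherwise, concavity gives $g(t_1)\ge t_1g(J)/J$ and $\theta_Jg(t_i)\ge t_ig(J)/J$ for $i\ge2$. This proves (10).

In each run $I$, mark a pixel at which $|h|$ takes its least value $d_I$. Each jump of $x_0$ separates two runs $I,I'$. Associate with it the straight path of bonds that passes through it and joins the two marked pixels. These $K$ paths share no bonds. If the jump has size $J$, the values of $|\nabla x|$ on its path sum to at least $J-d_I-d_{I'}$.

Let $E$ contain one bond maximizing $|\nabla x|$ from each path. Summing (10) gives

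$$G(\nabla x)\ge G(\nabla x_0)-C\sum_Id_I+(1-\max_J\theta_J)\sum_{b\notin E}g((\nabla x)_b).$$

Each pixel lies in at most two runs, so $\sum_I|I|\,d_I^2\le2\|h\|^2$. The Cauchy-Schwarz inequality and (8) now give (9). □

Call a pixel of an image $z$ *wrong* if $|z-x_0|\ge\Delta/2$ there. For an integer $r\ge1$, let $\mathcal Z_r$ be the set of images with at most $K+r$ jumps and at most $r^2$ wrong pixels.

**Lemma 2.** *Suppose $0<\tau\le\Delta/4$, $g(\tau)\ge T/r$, and $4\|h\|\le\Delta r$. Then there is $z\in\mathcal Z_r$ with $0\le x-z<\tau$ and $\|\nabla(x-z)\|_1\le2\tau(K+r)$.*

*Proof.* Concavity gives $\min\{|t|/\tau,1\}\le g(t)/g(\tau)$. Hence by (9),

$$\sum_b\min\{|(\nabla x)_b|/\tau,\,1\}\le K+r. \tag{11}$$

Round the values of $x$ down to the grid $\tau(\mathbb Z+U)$, with $U$ uniform on $[0,1]$. The left side of (11) is the expected number of jumps of the result. So some outcome $z$ has at most $K+r$ jumps. At a wrong pixel we have $|h|\ge\Delta/4$, so there are at most $r^2$ wrong pixels.

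Finally, $|\nabla(x-z)|\le\tau$ on the jumps of $z$, and $|\nabla(x-z)|=\min\{|\nabla x|,\tau\}$ on the other bonds. A second use of (11) gives the last claim. □

**Lemma 3.** *Let $r=o(N/\log N)$. Every $z\in\mathcal Z_r$ has at most $Cr$ regions. The images in $\mathcal Z_r$ have at most $\exp((H+o(1))N)$ different jump sets.*

*Proof.* Give each $r$-regular jump of $x_0$ a *window*, consisting of the $r$ pixels on each side of it in its row or column. Different windows share no bonds, and each pixel is in at most two windows. So at most $2r$ windows have a half consisting entirely of wrong pixels. Call the other windows *good*. There are at least $K-Cr$ good windows, and each contains a jump of $z$.

Call a jump of $z$ *simple* if it is the only jump in a good window. Since $z$ has at most $K+r$ jumps, only $O(r)$ of them are not simple. The values of $z$ on the two sides of a simple jump are within less than $\Delta/2$ of the corresponding two values of $x_0$ on the window.

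Consider a corner shared by four pixels, at which some jumps of $z$ meet, all of them simple. Their windows lie in one of the disks of Sec. 5.1. Each of the four pixels is therefore close to the lower or the higher value of $x_0$ on that disk, and the jumps are exactly the bonds between the two kinds. A checkerboard pattern is impossible, since $z$ increases across a simple jump in the direction given by the heading. So exactly two jumps meet at the corner, and they have the same heading. If we orient each segment with the higher value on its left, one enters the corner and the other leaves.

The heading determines the orientation of both horizontal and vertical segments. Consequently the simple jumps form monotone lattice paths. These stay away from the border of the square and cannot close up, so they end at corners met by a nonsimple jump. There are thus $O(r)$ paths. The whole jump set is a union of $O(r)$ arcs with disjoint interiors, and each arc adds at most one region. This proves the first claim.

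For the count, divide the square into $\Lambda\times\Lambda$ equal cells, with $\Lambda$ fixed. Assign segments to cells by their midpoints. This cuts each path into at most $2\Lambda$ pieces. The nonsimple jumps, and the starting point, length and heading of each piece, can be specified in $N^{O(\Lambda r)}=e^{o(N)}$ ways.

It remains to specify, for each cell $Q$, the word in the letters "vertical" and "horizontal" formed by concatenating its pieces. The windows match the simple jumps injectively with parallel jumps of $x_0$ at distance at most $r$. The two letters therefore occur at most $N(a_Q+o(1))$ and $N(b_Q+o(1))$ times, where

$$a_Q=\int_{\Gamma\cap Q}|n_1|\,d\ell,\qquad b_Q=\int_{\Gamma\cap Q}|n_2|\,d\ell.$$

The function $\psi$ is continuous, nondecreasing and homogeneous of degree one, and $\binom{a+b}{a}\le e^{\psi(a,b)}$. So there are at most $\exp(N\sum_Q\psi(a_Q,b_Q)+o(N))$ choices. The normal is continuous along each curve, so $\sum_Q\psi(a_Q,b_Q)\to H$ as $\Lambda\to\infty$. □

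### 5.3. Estimates for Gaussian matrices

We use two standard facts [18, Ch. 9].

- If $m\le n/4$ and $n\to\infty$, then w.h.p. the $m$ singular values of an $m\times n$ standard Gaussian matrix lie in $[\sqrt n/3,\,2\sqrt n]$. In particular $\|A\|\le2N$.
- Let $k_0=\lfloor cm/\log N\rfloor$. W.h.p., $\tfrac12\|u\|\le\|Au\|/\sqrt m\le2\|u\|$ for every $u$ with at most $2k_0$ nonzero coefficients in the orthonormal two-dimensional Haar basis.

**Lemma 4.** *W.h.p. the following holds for every image $w$, integer $k\le k_0$, and set $S$ of bonds with $3|S|\log_2N+1\le k$. Put*

$$\mathcal R=\frac{\log N}{\sqrt k}\sum_{b\notin S}|(\nabla w)_b|.$$

*Then $w=w'+w''$, where $w'$ has at most $2k$ nonzero Haar coefficients and $\|w''\|+\|Aw''\|/\sqrt m\le C\mathcal R$. Also,*

$$\|w\|\le2\|Aw\|/\sqrt m+C\mathcal R. \tag{12}$$

*Proof.* A nonconstant Haar function on a dyadic square of side $\ell$ has values $\pm1/\ell$. It sums to zero along every row or along every column. Its coefficient is therefore bounded by the sum of $|\nabla w|$ over the bonds inside the square.

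Each bond lies inside the squares of at most $3\log_2N$ such functions. Put into $w'$ the constant term and all terms whose square contains a bond of $S$. The other coefficients have $\ell^1$ norm at most $C\sqrt k\,\mathcal R$. Put the $k$ largest of these into $w'$ as well.

Divide the rest, in decreasing order of magnitude, into blocks of size $k$. The $\ell^2$ norms of these blocks sum to at most $C\mathcal R$. Applying the second fact to each block bounds $Aw''$, and applying it to $w'$ gives (12). □

**Lemma 5.** *Let $\mathcal V$ be a deterministic finite family of subspaces of dimension at most $d$, and let $0<\eta<1$. Except with probability $o(1)+|\mathcal V|(3N/\eta)^d(C\eta)^m$, we have $\|Au\|\ge\eta\sqrt m\,\|u\|$ on all these subspaces.*

*Proof.* The unit sphere of each subspace has an $(\eta/N)$-net with at most $(3N/\eta)^d$ points. If $\|A\|\le2N$ and the inequality fails, some net point $u$ has $\|Au\|\le3\eta\sqrt m$. Bounding the Gaussian density by its maximum shows that this has probability at most $(C\eta)^m$ for each $u$. □

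Now fix a closed subarc $\Gamma'\subset\Gamma$ without special points, across which $\varphi$ jumps by $J$. Along it, the jumps of $x_0$ form a monotone lattice path. This path contains $n\asymp N$ disjoint pairs of consecutive perpendicular steps. Each pair borders a *corner pixel*, which has two neighbors at each of the two levels. No two of these corner pixels are adjacent.

Let $f_j$ be the one-pixel image that moves the $j$th corner pixel to the other level. For $0\le\mu_j\le1$, adding $\mu_jf_j$ changes the gradient magnitudes at that pixel as follows:

$$(J,J,0,0)\ \longmapsto\ \big((1-\mu_j)J,\ (1-\mu_j)J,\ \mu_jJ,\ \mu_jJ\big). \tag{13}$$

**Lemma 6.** *There is $c>0$ such that if $m\le cN$, then w.h.p. every $y\in\mathbb R^m$ with $\|y\|\le cN$ equals $A\sum_j\mu_jf_j$ for some $\mu\in[0,1]^n$ with at most $m$ noninteger entries.*

*Proof.* The polytope $\{A\sum\mu_jf_j:\mu\in[0,1]^n\}$ has support function $u\mapsto\sum_j\langle Af_j,u\rangle_+$. At a fixed unit vector this has mean $Jn/\sqrt{2\pi}$, and it exceeds $Jn/3$ except with probability $e^{-cn}$. By the singular value bound, it is w.h.p. Lipschitz with constant $2Jn$.

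A union bound over a $\frac1{12}$-net with at most $25^m$ points shows that it is at least $Jn/6$ on the whole unit sphere. So the polytope contains the ball of that radius about 0. An extreme point of the set of solutions $\mu$ has at most $m$ noninteger entries. □

### 5.4. Recovery

*Proof of Theorem 1(a).* Set

$$\gamma=\varepsilon/8,\qquad k=\lfloor N^{1-p\gamma/2}\rfloor,\qquad\eta=N^{\gamma-1/(2p)}.$$

Let $\mathcal V$ consist of the subspaces spanned by $x_0$, any $2k$ Haar functions, and the indicators of the regions of any one $z\in\mathcal Z_k$. By Lemma 3, these have dimension $O(k)$, and $|\mathcal V|\le\exp((H+o(1))N)$. Also,

$$(C\eta)^m=\exp\big(-(1+\varepsilon)(1-2p\gamma+o(1))HN\big),$$

and $(1+\varepsilon)(1-2p\gamma)\ge1+\varepsilon/2$. So the conclusion of Lemma 5 holds w.h.p.

Let $G(\nabla x)\le G(\nabla x_0)$ and $h=x-x_0\neq0$. We may assume $\|Ah\|\le\|h\|$, since otherwise (5) is immediate.

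We first bound $h$ crudely. Let $S$ be the set of bonds where $|\nabla x|>R:=(\log N)^{4/q}$. Since $G(\nabla x)\le CN$, we have $|S|\le CN/\log^4N$. For $|t|\le R$, concavity gives $|t|\le Rg(t)/g(1)$. Hence $\sum_{b\notin S}|(\nabla h)_b|\le CRN$. Applying (12) with $k_0\asymp N/\log^2N$ in place of $k$ yields

$$\|h\|\le N^{1/2+o(1)}. \tag{14}$$

With $T$ as in (9), it follows that $T/k\to0$. Define $\tau$ by $g(\tau)=T/k$, so that $\tau\le C(T/k)^{1/p}$. Lemma 2 gives $z\in\mathcal Z_k$ such that $w=x-z$ has $\|\nabla w\|_1\le C\tau N$.

Split $w=w'+w''$ by Lemma 4, with $S$ empty. Using (14) to bound $\|h\|^{1/p-1}$, we get

$$\|w''\|+\frac{\|Aw''\|}{\sqrt m}\le\frac{C\tau N\log N}{\sqrt k}\le N^{-\frac1{2p}+\frac\gamma2+\frac{p\gamma}4+o(1)}\|h\|=o(\eta)\,\|h\|.$$

The image $h-w''=z-x_0+w'$ lies in a member of $\mathcal V$. Therefore

$$\|Ah\|\ge\eta\sqrt m\,\|h-w''\|-\|Aw''\|\ge\tfrac12\eta\sqrt m\,\|h\|\ge N^{\frac12-\frac1{2p}}\|h\|.$$

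This is (5), and recovery follows by taking $Ah=0$. □

*Proof of Theorem 3(a).* Let $r=\lfloor cm\rfloor$. Let $\mathcal V$ consist of the subspaces spanned by $x_0$ and the indicators of the regions of any one $z\in\mathcal Z_r$. By Lemma 3 we have $|\mathcal V|\le e^{CN}$, and we can fix $c$, independently of $C_1$, so that all the dimensions are at most $m/2$.

Apply Lemma 5 with $\eta=\exp(-N^{1/3}/2)$. The exceptional probability is at most $o(1)+e^{CN}(CN\eta)^{m/2}$, which tends to 0.

Let $g$ be $g_\lambda/\lambda$ or the $\ell^0+\ell^1$ penalty. By (7), the constant in Lemma 1 is uniform over these choices. Suppose $G(\nabla x)\le G(\nabla x_0)$, $Ah=0$ and $h\ne0$. Since $g(t)\ge|t|$, we have $\|\nabla h\|_1\le CN$. Then (12), with $k=k_0$, and (9) give

$$\|h\|\le\frac{CN\log^{3/2}N}{\sqrt m},\qquad T\le\frac{CN\log^2N}{\sqrt m}\le CC_1^{-3/2}\,m.$$

For $C_1$ and $N$ large, we obtain $T\le r/2$ and $4\|h\|\le\Delta r$.

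For $\ell^0+\ell^1$, inequality (9) shows that $x\in\mathcal Z_r$, and we put $z=x$. For $g_\lambda/\lambda$, we have $g(t)\ge t/(2\lambda)$ on $[0,\lambda]$, so Lemma 2 applies with $\tau=2\lambda T/r$ and gives $z\in\mathcal Z_r$. For large $N$ we have $\tau\le\lambda\|h\|$. In both cases, then, $\|x-z\|\le\lambda N\|h\|$, where $\lambda=0$ in the first case. Hence

$$0=\|Ah\|\ge\eta\sqrt m\,\|z-x_0\|-2N\|x-z\|\ge(\eta/2-2\lambda N^2)\|h\|>0, \tag{15}$$

a contradiction. □

*Proof of Corollary 4.* Theorem 3.1 of [6] states the following for $k\ge C\log N$. If at least $Ck\log^3k\log^5N$ DFT samples are drawn from its density, then w.h.p. total variation minimization reconstructs every image $h$ with error at most $C\|\nabla h\|_1/\sqrt k$. For $h\in\ker A$, the zero image is such a reconstruction.

Take $k=\lceil N^{2/3}\rceil$. A competitor as in the preceding proof then has $\|h\|\le CN^{2/3}$ and $T\le CN^{2/3}\sqrt{\log N}$. So the construction of $z$ goes through with $r=\lceil N^{2/3}\log N\rceil$.

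The corresponding family $\mathcal V$ is finite, and its members have dimension $O(r)$. A nonzero trigonometric polynomial vanishes only on a null set. Thus each uniform frequency almost surely lowers the dimension of the kernel within a given member of $\mathcal V$, until that kernel is trivial. It follows that $\|Au\|/\|u\|$ has a positive minimum over the family. The argument for (15) now applies when $\lambda$ is small enough. □

### 5.5. Failure

*Proof of Proposition 2.* Suppose $g$ is bounded. Almost surely the data can be fit by an image with at most $m$ nonzero pixels. Its penalty is at most $4m\sup g$, which is less than $Kg(\Delta)\le G(\nabla x_0)$ if $c$ is small.

Suppose $g$ is convex. For small $\beta>0$, Lemma 6 gives $f=\sum\mu_jf_j$ with $Af=\beta Ax_0$. By (13) and convexity, $G(\nabla(x_0+f))\le G(\nabla x_0)$. The image $(x_0+f)/(1+\beta)$ fits the data, and its penalty is at most $G(\nabla x_0)/(1+\beta)$. □

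*Proof of Theorem 3(b).* Let the two curves cross at $P$, with weights satisfying $|\alpha_1|\le|\alpha_2|$. They divide a neighborhood of $P$ into top, bottom, left and right sectors. The values of $\varphi$ on one pair of opposite sectors differ by $|\alpha_2|-|\alpha_1|$, and on the other pair by $|\alpha_2|+|\alpha_1|$. Transposing if necessary, we may assume the first pair is left and right.

Form an image $z$ by changing the top-sector pixels in the first $t$ rows above $P$, where $t=o(N)$. Give them the left or right value according to their side of the vertical line through $P$. Pixels on that line all go to one side, which we take to be the side of $P$ itself if $P$ has the left or right value. Then $\|z-x_0\|\le Ct$.

All but $O(1)$ of the $t$ rows are changed. In a changed row, jumps of sizes $|\alpha_1|$ and $|\alpha_2|$ are replaced by a single difference of size at most $|\alpha_2|$. This saves at least $g(\alpha_1)$.

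A changed column keeps its jump sizes if it already had a pixel of the left or right sector. In each of the other $O(1)$ changed columns, a jump of size $|\alpha_1|+|\alpha_2|$ is replaced by jumps of sizes $|\alpha_1|$ and $|\alpha_2|$. This costs at most $g(\alpha_1)$. So there is an integer $C_2$ such that, for every penalty,

$$G(\nabla z)\le G(\nabla x_0)-(t-C_2)\,g(\alpha_1).$$

Take $t=2m+C_2+1$. W.h.p., $\|A(z-x_0)\|\le Cm^{3/2}\le Cc_1^{3/2}N$. For small $c_1$ we can apply Lemma 6 on a subarc of the first curve, obtaining $x=z+\sum\mu_jf_j$ with $Ax=Ax_0$. By (13), an integer $\mu_j$ costs nothing, and each of the at most $m$ others costs at most $2g(\alpha_1)$. Thus $G(\nabla x)\le G(\nabla x_0)-g(\alpha_1)$. The image $x$ does not depend on $g$. □

*Proof of Theorem 1(b).* The proof has five steps.

*Step 1: a family of staircases.* Choose finitely many disjoint closed subarcs of $\Gamma$ without special points, which together contribute at least $(1-\varepsilon/8)H$ to (3). Choose the subarc $\Gamma'$ of Lemma 6 disjoint from them.

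Along the former subarcs, cut the jump path of $x_0$ into pieces of $L$ steps. A piece with $a$ horizontal steps spans a box of $a\times(L-a)$ pixels. It can be replaced by any of the $M=\binom La$ monotone paths with the same ends. The boxes are disjoint, and any combination of replacements preserves the number of jumps of each size. The path stays within a bounded distance of $\Gamma$, so Stirling's formula gives

$$\sum_{\text{pieces}}\log M\ge\big((1-\varepsilon/8)H-O(L^{-1}\log L)-o(1)\big)N.$$

Say that two pieces have the same type if they are translates, with the same levels on the same sides. For fixed $L$ the number of types is bounded. Collect the pieces of each type into groups of $M$, leaving $O(1)$ pieces unused. Within each group, require each of the $M$ replacements to be used exactly once. Since $M!\ge(M/e)^M$, we can fix $L$ so large that the number of resulting *configurations* is at least

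$$\exp\big((1-\varepsilon/4)HN\big). \tag{16}$$

Write the image of a configuration as $x_0+\bar u+v$, where $x_0+\bar u$ is the average over all configurations. Then $v=\sum_jv_j$, with one term for each of the $\asymp N$ groups. The vector $v_j$ is supported on the boxes of group $j$. Its $M_j!$ possible values average to zero and have a common norm of order 1. Hence $\|v\|\asymp\sqrt N$, and $\|v\|$ is the same for all configurations.

When translated onto one box, the restrictions of $v_j$ to its boxes sum to zero. Both $x_0$ and $\bar u$ are identical on these boxes, so $v_j$ is orthogonal to both.

Let $D$ be a set of $\lceil\sqrt N\rceil$ background pixels far from $\Gamma$, where $x_0=0$. Let $W$ be spanned by all values of all the $v_j$, together with the images supported on $D$. Then $\dim W\asymp N$, and $x_0$, $\bar u$ and all the $f_j$ lie in $W^\perp$.

*Step 2: recentering.* Let $\beta=N^{-1/2}(\log N)^{1/4}$. We have $\|\bar u-\beta x_0\|=O(\beta N)$. So w.h.p.

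$$\|A(\bar u-\beta x_0)\|=O(\sqrt m\,\beta N)=o(N).$$

Lemma 6 gives $\mu$ with $A(\bar u-\beta x_0+\sum\mu_jf_j)=0$. Round its noninteger entries independently to 0 or 1, preserving their means. W.h.p. all $\|Af_j\|^2\le Cm$, so the expected squared error in the data is at most $Cm^2$. Thus there is a sum $F$ of distinct $f_j$ with

$$y:=A(\bar u-\beta x_0+F),\qquad\|y\|\le Cm.$$

We choose $F$ as a function of the restriction of $A$ to $W^\perp$, taking $F=0$ if the construction fails. Then $y$ is almost surely nonzero, and is independent of $B=A|_W$.

Let $\bar v\in W$ be the least-norm solution of $B\bar v=-y$. The singular value bound gives, w.h.p.,

$$\|\bar v\|\le Cm/\sqrt N\le C\sqrt N/\log N. \tag{17}$$

The joint law of $(\bar v,\ker B)$ is invariant under orthogonal maps of $W$, and $\bar v\perp\ker B$. Therefore $e=\bar v/\|\bar v\|$ is uniform on the unit sphere of $W$. Furthermore, given $\bar v$, the space $\ker B$ is a uniformly random subspace of codimension $m-1$ in $W_0=W\cap e^\perp$.

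W.h.p., the part of $e$ in every group has norm $O(\sqrt{(\log N)/N})$, and its part $e_D$ on $D$ has norm $\asymp N^{-1/4}$. From now on we condition on a value of $\bar v$ satisfying these bounds and (17). Its parts $\bar v_j$ in the groups then have norm $o(1)$, uniformly in $j$.

*Step 3: a distribution on configurations.* Consider the map taking weights of total mass 1 on the values of $v_j$ to the corresponding mean. It is affine, maps onto the span of these values, and takes the uniform weights to zero. Since there are boundedly many types, we can choose probabilities $(1+o(1))/M_j!$ under which $v_j$ has mean $\bar v_j$.

Draw the $v_j$ independently in this way, and let $\xi_0=\sum_j(v_j-\bar v_j)$. The variance of $\langle\xi_0,e\rangle$ is bounded. So $|\langle\xi_0,e\rangle|\le C$ with probability at least $1/2$, and we condition the configuration on this event. Define

$$\xi=\xi_0-\langle\xi_0,e\rangle\frac{e_D}{\|e_D\|^2}\in W_0,\qquad w_1=\bar v+\xi-v. \tag{18}$$

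Both $\xi-\xi_0$ and $w_1$ are supported on $D$ and have norm $O(N^{1/4})$. In particular, $\|\xi-v\|=o(\sqrt N)$.

Let $\rho$ be the cosine of the angle between independent copies $\xi$ and $\xi'$. We have $\langle\xi,\xi'\rangle=\langle\xi_0,\xi_0'\rangle+O(\sqrt N)$. Before the last conditioning, $\langle\xi_0,\xi_0'\rangle$ is a sum of $O(N)$ independent, centered, bounded terms. The conditioning multiplies probabilities by at most 4. So Hoeffding's inequality gives

$$\mathbb P(|\rho|\ge t)\le Ce^{-cNt^2}. \tag{19}$$

We also need a bound near $|\rho|=1$. Fix $\gamma>0$. If $|\rho|\ge1-\gamma$, then $\|v\mp v'\|^2\le C\gamma N$ for one choice of sign. Hence $v_j'=\pm v_j$ in all but $C\gamma N$ groups. Given $v$, this leaves at most $\exp(C\gamma\log(1/\gamma)N)$ configurations $v'$, for $\gamma$ small. By (16), each has probability at most $\exp(-(1-\varepsilon/4-o(1))HN)$. We can therefore fix $\gamma$ so that

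$$\mathbb P(|\rho|\ge1-\gamma)\le\exp\big(-(1-\varepsilon/2)HN\big). \tag{20}$$

*Step 4: the second moment.* Put $\delta=N^{1/2-1/(2p)}\le1$. We claim that w.h.p. some value of $\xi$ is within distance $\delta$ of $\ker B$. This event depends only on $\bar v$ and $\ker B$. So we may replace $\ker B$ by the kernel of an independent standard Gaussian map $B':W_0\to\mathbb R^{m-1}$.

Let $\delta'=\delta/\log N$, and let $I(\xi)$ be the indicator of the event $\|B'\xi\|\le\delta'\|\xi\|$. Its expectation $\sigma$ does not depend on $\xi$. Since $\delta'\to0$,

$$\sigma=(1+o(1))\,(2\pi)^{-\frac{m-1}2}\operatorname{vol}\{u\in\mathbb R^{m-1}:\|u\|\le\delta'\}.$$

It follows that

$$\log(1/\sigma)=(1+o(1))\,\frac{m\log N}{2p}=(1-\varepsilon+o(1))HN. \tag{21}$$

For fixed $\xi,\xi'$ with $|\rho|<1$, the joint density of $B'\xi/\|\xi\|$ and $B'\xi'/\|\xi'\|$ is at most $(2\pi)^{-(m-1)}(1-\rho^2)^{-(m-1)/2}$. Hence

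$$\mathbb E_{B'}\,I(\xi)I(\xi')\le(1+o(1))\,\sigma^2(1-\rho^2)^{-m/2}.$$

The left side is also always at most $\sigma$. Let $Z=\mathbb E_\xi I(\xi)/\sigma$, so that $\mathbb EZ=1$. Splitting at $|\rho|=1-\gamma$ gives

$$\mathbb EZ^2\le(1+o(1))\,\mathbb E\,e^{Cm\rho^2}+\sigma^{-1}\,\mathbb P(|\rho|\ge1-\gamma).$$

The first term tends to 1 by (19), because $m=o(N)$. The second tends to 0 by (20) and (21). By Chebyshev's inequality, $Z>0$ w.h.p. The singular values of $B'$ are w.h.p. at least $c\sqrt N$. So a value $\xi$ with $I(\xi)=1$ is within distance $C\delta'\le\delta$ of $\ker B'$, proving the claim.

*Step 5: the competitor.* Take such a $\xi$, and $w_2\in W$ with $\xi+w_2\in\ker B$ and $\|w_2\|\le\delta$. The image $z=x_0+\bar u+v+F$ has the same number of jumps of each size as $x_0$. By (18),

$$z+w_1+w_2=(1+\beta)x_0+(\bar u-\beta x_0+F)+\bar v+(\xi+w_2).$$

The last three terms are mapped by $A$ to $y$, $-y$ and 0. So $x=(z+w_1+w_2)/(1+\beta)$ satisfies $Ax=Ax_0$.

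If $w$ is supported on at most $n$ pixels, then subadditivity and Jensen's inequality give $G(\nabla w)\le4n\,g(\|w\|/\sqrt n)$. The image $w_1$ is supported on $D$, and $w_2$ is supported on $O(N)$ pixels. Thus

$$G(\nabla w_1)\le C\sqrt N,\qquad G(\nabla w_2)\le CN\,g\big(N^{-1/(2p)}\big)\le C\sqrt N.$$

Since $g$ is concave and unbounded, its slope is bounded below by a positive constant on each bounded subinterval of $[0,\infty)$. Dividing $z$ by $1+\beta$ therefore saves at least $c\beta$ on each of its $K$ jumps. By subadditivity,

$$G(\nabla x)\le G(\nabla x_0)-c\sqrt N(\log N)^{1/4}+C\sqrt N,$$

which is less than $G(\nabla x_0)$ for large $N$. □
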